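# REAL ROOTS OF RANDOM POLYNOMIALS IN MOTION: A DETERMINANTAL LAW AND THE EXPONENT 7/18

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the coefficients of a random polynomial are perturbed in an independent random direction, its real roots set off to the left or to the right. We show that for the Kac power series, with standard Gaussian coefficients and perturbation, the roots moving to the right form a determinantal point process with kernel $1/[2\pi(1-tt')]$. We deduce that all real roots of a Kac polynomial with $n$ coefficients move to the right with probability $n^{-7/18+o(1)}$. This exponent is universal: it holds whenever the coefficients and their perturbations are two independent i.i.d. sequences with zero mean and finite nonzero variance.

## 1 Introduction

The real roots of the random polynomial
$$f_n(t)=c_0+c_1t+\dots+c_{n-1}t^{n-1}\tag{1.1}$$
with i.i.d. centred coefficients have been studied since the work of Littlewood, Offord and Kac [1]. Their correlations were computed by Bleher and Di [2]. For Gaussian coefficients, Forrester [3] and Matsumoto and Shirai [4] found that the real zeros of the limiting power series form a Pfaffian point process. A determinantal process, a much simpler object, appears when the coefficients are *complex* Gaussian, by the theorem of Peres and Virág [5].

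The best known application of the Pfaffian structure concerns the probability that a polynomial of even degree has no real root. Dembo, Poonen, Shao and Zeitouni [6] proved that it is $n^{-b+o(1)}$. The value $b=3/4$ was obtained by Poplavskyi and Schehr [7] and by FitzGerald, Tribe and Zaboronski [8]. Ghosal and Mukherjee [9] showed that finite variance suffices.

Aldous and Fyodorov [10] proposed to follow the real roots under a change of coefficients $\mathbf c\to\mathbf c+v\mathbf b$, with $\mathbf b$ an independent random vector, and evaluated a two-point parametric correlation function. Write $f+vg$ for the perturbed function. Its simple roots move with velocity
$$\frac{dt}{dv}=-\frac{g}{f'+vg'}=-\frac{g^2}{W},\qquad W=f'g-fg',\tag{1.2}$$
the second expression being valid when $g\neq0$. Accordingly, we call a root of $f$ *right-moving* if $f'g<0$ there, and *left-moving* if $f'g>0$.

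We ask what is seen if only the roots moving in one direction are kept, and how likely it is that all real roots move the same way. The directions are correlated with each other and with the positions, so one might expect something more complicated than the Pfaffian process. It turns out that the process becomes determinantal.

## 2 Directions and Universality

Let $f=\sum c_kt^k$ and $g=\sum b_kt^k$ be power series on $(-1,1)$. Denote by $\mathcal R_v$ and $\mathcal L_v$ the sets of zeros of $f+vg$ with $W<0$ and $W>0$ respectively. For $v=\infty$ we take the zeros of $g$. We shall use
$$u=\log\frac{1+t}{1-t},\qquad \kappa(u)=\frac1{2\pi\cosh(u/2)},\qquad \Gamma(u)=\operatorname{sgn}u-2\int_0^u\kappa .$$

**Proposition 2.1.** *Let all $c_k,b_k$ be independent standard real Gaussians, and fix $v\in\mathbb R\cup\{\infty\}$.*

*(i) The set $\mathcal R_v\cup\mathcal L_{-1/v}$ is determinantal with kernel $1/[\pi(1-tt')]$. Given this union, its points are divided between the two sets by independent fair coins. In particular, $\mathcal R_v$ and $\mathcal L_v$ each have correlation functions*
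$$\rho_k(t_1,\dots,t_k)=\det\left[\frac1{2\pi(1-t_it_j)}\right]_{i,j=1}^k.\tag{2.1}$$

*(ii) In the variable $u$, the joint intensity of roots of $f+vg$ with directions $\omega_i=\pm1$ (right, left) is*
$$4^{-k}\operatorname{Pf}\begin{pmatrix}(1-\omega_i\omega_j)\Gamma(u_j-u_i)&2\kappa(u_j-u_i)\\-2\kappa(u_j-u_i)&2\kappa'(u_j-u_i)\end{pmatrix}_{i,j=1}^k.\tag{2.2}$$

In the variable $u$ the kernel of Eq. (2.1) is $\frac12\kappa(u-u')$.

**Proposition 2.2.** *Let $(c_k)$ and $(b_k)$ be independent i.i.d. real sequences, possibly with different laws, of mean zero and variance one. Put $g_n(t)=\sum_{k<n}b_kt^k$.*

*(i) If $m\to\infty$ and $m/n\to0$, the points $-\log(-m\log t)$, where $t$ runs over the right-moving roots of $f_n$ in $(0,1)$, converge in law to the determinantal process with kernel $\frac12\kappa(u-u')$.*

*(ii) As $n\to\infty$ through all integers,*
$$\mathbf P(\text{every real root of }f_n\text{ is right-moving})=n^{-7/18+o(1)}.\tag{2.3}$$
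*The same holds for the probability that no real root is left-moving.*

### Proof of Proposition 2.1

Rotating the pair $(f,g)$ preserves its law and $W$, so we may take $v=0$. Almost surely all real zeros of $fg$ are simple, and $\mathcal R_0\cup\mathcal L_\infty$ is the set where $fg$ passes from positive to negative.

Let $\phi=\operatorname{sgn}f$ and $\gamma=\operatorname{sgn}g$, as functions of $u$. We start from Theorem 2.6 of [4], which states that
$$\mathbf E[\phi(u_1)\cdots\phi(u_{2k})]=\operatorname{Pf}[\Gamma(u_j-u_i)],\qquad u_1<\dots<u_{2k}.\tag{2.4}$$
Here we have used $\Gamma(u)=\frac2\pi\arcsin\operatorname{sech}(u/2)$ for $u>0$. Odd moments vanish by symmetry.

Take $u_1<u_1'<u_2<\dots<u_k'$. To each cell $[u,u']=[u_i,u_i']$ assign a sign $\omega=\omega_i$ and one of the functions $f,g$. Consider the event that this function has opposite signs at $u,u'$ and that $\phi(u)\gamma(u)=\omega$. Four times its indicator is, respectively,
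$$1-\phi(u)\phi(u')+\omega\gamma(u)[\phi(u)-\phi(u')]\quad\text{or}\quad 1-\gamma(u)\gamma(u')+\omega[\gamma(u)-\gamma(u')]\phi(u).\tag{2.5}$$

Introduce a vector space with basis $\mathsf f_u,\mathsf g_u$ and skew form
$$\langle\mathsf f_u,\mathsf f_{u'}\rangle=\Gamma(u'-u),\qquad\langle\mathsf g_u,\mathsf g_{u'}\rangle=-\Gamma(u'-u),\qquad\langle\mathsf f_u,\mathsf g_{u'}\rangle=0 .$$
The Pfaffian of the Gram matrix is a linear functional on exterior products of vectors. Make the substitutions
$$\phi\phi\to\mathsf f\wedge\mathsf f,\qquad\gamma\gamma\to-\mathsf g\wedge\mathsf g,\qquad\gamma\phi\to\mathsf g\wedge\mathsf f,$$
keeping the arguments. We claim that they turn the expectation of any product of quadratic monomials from distinct cells into this functional.

Indeed, suppose there are $r$ mixed monomials. For odd $r$ both sides vanish. For even $r$, moving all the $\mathsf g$'s to the left costs $(-1)^{r/2}$. The minus sign in their form cancels this factor, and also the signs introduced with $\gamma\gamma$. What remains is a product of two Pfaffians (2.4), as required.

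The quadratic part of Eq. (2.5) now becomes $e_i\wedge e_i'$, where
$$e_i=\mathsf f_{u_i}+\omega_i\mathsf g_{u_i},\qquad e_i'=\mathsf f_{u_i}-\mathsf f_{u_i'}\quad\text{or}\quad e_i'=-\omega_i(\mathsf g_{u_i}-\mathsf g_{u_i'}).$$
The constant term amounts to adding $1$ to the entry $\langle e_i,e_i'\rangle$. Hence the probability that all $k$ events occur is $4^{-k}$ times the Pfaffian of the Gram matrix of $e_1,e_1',\dots,e_k,e_k'$, so modified.

The key observation is that
$$\langle e_i,e_j\rangle=(1-\omega_i\omega_j)\Gamma(u_j-u_i).$$
If all $\omega_i=1$, this block vanishes and the Pfaffian is a determinant. The probability is then
$$4^{-k}\det\big[\delta_{ij}+\Gamma(u_j-u_i)-\Gamma(u_j'-u_i)\big]=\det\Big[\tfrac12\int_{u_j}^{u_j'}\kappa(u-u_i)\,du\Big],\tag{2.6}$$
whichever functions were assigned to the cells.

Subdivide $k$ disjoint compact intervals into small cells and sum over the cells. The cell counts converge almost surely to the numbers of zeros of the specified types. They are dominated by the number of zeros of $fg$ in a compact interval, which has all moments by Jensen's formula. The joint intensity is therefore $2^{-k}\det[\kappa(u_i-u_j)]$ for every assignment of $f,g$. These intensities are at most $\kappa(0)^k$, so they determine the law. This proves (i).

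Assigning $f$ to every cell and keeping the $\omega_i$ arbitrary gives (ii) in the same limit. ∎

Put $\theta=7/72$. Lengths in the next lemma are measured in $u$.

**Lemma 2.3.** *In the Gaussian case, let $I$ be a bounded interval and $I'\subset I$ a finite union of intervals. Then*
$$\mathbf P(\mathcal L_0\cap I=\emptyset)=e^{-\theta|I|+O(1)},\tag{2.7}$$
$$\mathbf P(\mathcal L_0\cap I=\emptyset,\ \mathcal R_\infty\cap I'=\emptyset)\ge e^{-\theta|I|-3|I'|/8}.\tag{2.8}$$

*Proof.* Convolution $K$ with $\kappa$ has Fourier multiplier $\operatorname{sech}\pi\xi$, so $0\le K\le1$. Let $K_A$ be its compression to a bounded set $A$. The spectral measure of $K$ at a unit eigenvector $e$ of $K_A$ has the eigenvalue as its mean, and has variance $\|1_{A^c}Ke\|^2$. Applying Jensen's inequality and summing over eigenvectors gives
$$\log\det(1-aK_A)\ge\frac{|A|}{2\pi}\int\log(1-a\operatorname{sech}\pi\xi)\,d\xi,\qquad0\le a\le1 .$$
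For $a=1/2$, Taylor's formula bounds the difference of the two sides by a constant times $\|1_{A^c}K1_A\|_{HS}^2$. This is $O(1)$ for intervals. (The argument is standard; see [11].) Differentiation in $\varphi$ verifies that
$$\frac1{2\pi}\int\log(1+\cos\varphi\operatorname{sech}\pi\xi)\,d\xi=\frac18-\frac{\varphi^2}{2\pi^2},\qquad0\le\varphi\le\pi.$$
The values at $\varphi=2\pi/3$ and $\varphi=\pi$ are $-\theta$ and $-3/8$. Since the probability in Eq. (2.7) is $\det(1-K_I/2)$, that equation follows.

By Proposition 2.1(i) with $v=\infty$, the probability in Eq. (2.8) is
$$\det\big(1-\tfrac12(1+1_{I'})K_I\big)=\det(1-K_I/2)\,\det\big(1-1_{I'}K_I(2-K_I)^{-1}1_{I'}\big).$$
The last factor is at least $\det(1-K_{I'})$, because $K_I(2-K_I)^{-1}\le K_I$. ∎

### Scaling, and proof of Proposition 2.2(i)

For a path $w:[0,\infty)\to\mathbb R^2$ write
$$\hat w(s)=s\int_0^\infty e^{-sx}w(x)\,dx,\qquad w^\tau(x)=w(x\wedge\tau),\qquad\|w\|=\sup|w|.$$
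If $w$ is bounded and eventually constant, $\hat w$ extends to an entire function. A subscript $1$ denotes the first component.

For $\sigma=\pm1$ let $a_k^\sigma=(\sigma^kc_k,\sigma^{k+1}b_k)$ for $k<n$, and $a_k^\sigma=0$ for $k\ge n$. The *path at scale $m$* is $x\mapsto m^{-1/2}\sum_{k<mx}a_k^\sigma$. Its transform is
$$m^{-1/2}(f_n,\sigma g_n)(\sigma e^{-s/m}).\tag{2.9}$$

Call a pair $(F,G)$ *good* on an interval if $F'G>0$ at every zero of $F$ there, and *weakly good* if $F'G\ge0$ at those zeros. For the pair (2.9) these properties mean, respectively, that all roots move right and that none moves left. Multiplying a pair by $e^s$ changes neither property.

Let $B$ be planar Brownian motion. The components of $\hat B$ are independent, with covariance $1/(s+s')$. So $\hat B$ has the law of $\frac{\sqrt2}{1+s}(f,g)\big(\frac{1-s}{1+s}\big)$ for Gaussian $f,g$, and the preceding results apply to it with $u=-\log s$.

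When $m\to\infty$ and $m/n\to0$, the pair (2.9) converges in law to $\hat B$, locally uniformly in $\operatorname{Re}s>0$. Lindeberg's theorem gives the finite-dimensional limits, and locally bounded second moments give tightness. Almost surely the first component of the limit has only simple positive zeros, and the second does not vanish at them. The zeros therefore converge together with their directions. This proves (i). ∎

### One block of coefficients

For (ii) we cut the coefficients into geometric blocks, as in [9]. Our event is not monotone in $f_n$, so Slepian's inequality is unavailable. We instead absorb the earlier blocks into a shift of the current one.

Fix $0<\varepsilon<1/40$. For a large integer $R$ put
$$H=\log R,\qquad S=H^2,\qquad\tau=R-1,\qquad\eta=R^{-10}.$$
Constants $C,c>0$ may depend on $\varepsilon$ and the coefficient laws, but not on $R$.

A *past* is a bounded path $w$ that is constant on $[1,\infty)$. It is *admissible* if $\|w\|\le H$ and $\hat w_1$ has no zero on $[0,S]$. An *increment* is a bounded path $\beta$ with $\beta(0)=0$ that is constant on $[\tau,\infty)$. Their concatenation is $y(x)=w(x)+\beta((x-1)_+)$, and the *next past* is $R^{-1/2}y(Rx)$. Set
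$$p=e^s\hat w,\qquad Y=e^s\hat y=p+\hat\beta.$$
We need four estimates.

**(A) Remote paths.** Call $z$ *remote* if it vanishes on $[0,\tau/2]$ and $|z(x)|\le R^3x$. Direct integration bounds the $C^1$ norms of $\hat z$ and $e^s\hat z$ on $[S/R,S]$ by $R^Ce^{-S/3}\le R^{-12}$. Also, changing an increment by at most $R^{-14}$ in supremum norm changes $Y$ by at most $R^{-12}$ in $C^1[0,S]$.

**(B) Stability.** Call a path $B$, with $\hat B=(F,G)$, *regular* if:

- $|B(x)|\le R(1+x)$ for all $x$;
- $|F|>\eta$ at the four points $1/R,\ S/R,\ R^{-\varepsilon},\ S$;
- on $[1/R,S]$, $|F|\le\eta$ implies $|F'|>\eta$ and $|G|>\eta$.

Brownian motion is regular with probability $1-O(R^{-2})$. For the first two conditions this is immediate. The first gives $|F'|,|F''|,|G'|\le R^5$ on $[1/R,S]$. A failure of the third is then seen, with $2\eta$ in place of $\eta$, on a grid of at most $R^6/\eta$ points. The densities of $(F,F')$ and $(F,G)$ are at most $R^2$, so this has probability $O(R^8\eta)$.

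Consider a regular path on an interval between two of the four points. Across each component of $\{|F|\le\eta\}$, the function $F$ passes monotonically between $-\eta$ and $\eta$, while $G$ keeps its sign. Thus every pair at $C^1$ distance less than $\eta$ has corresponding zeros with the same strict signs of $F'G$. If $F$ has no zero on the interval, then $|F|>\eta$ throughout it.

**(C) Absorbing the past.** Let $d=\lceil15/\varepsilon\rceil$ and $\chi(s)=1-e^{-s}(1+Ss)^{-2}$. For every past with $\|w\|\le2H$ there is a path $h$ with
$$h(0)=0,\qquad\|h'\|_{L^2}\le C,\qquad p-\hat h=p\chi^d.\tag{2.10}$$
Indeed, for $\operatorname{Re}s\ge0$ we have $|\chi|\le2$ and $|\hat w|\le2H(1+|s|)$. Hence
$$|p(1-\chi^d)|=\frac{|\hat w|\,|1+\chi+\dots+\chi^{d-1}|}{|1+Ss|^2}\le\frac{CH}{|1+Ss|}.$$
By the Paley–Wiener theorem, $p(1-\chi^d)$ is the Laplace transform of a function $h'$ of $L^2$ norm at most $CH/\sqrt S=C$.

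For real $s\ge0$ we have $0\le\chi\le3Ss$ and $|\chi'|\le3S$. So $p\chi^d$ has $C^1$ norm at most $R^{-12}$ on $[0,R^{-\varepsilon}]$.

**(D) Cost of a shift.** For any event $A$ and any $h$ with $h(0)=0$ and $h'\in L^2$, the Cameron–Martin formula and Hölder's inequality give
$$\mathbf P(B+h\in A)\le e^{\|h'\|_2^2/2\varepsilon}\,\mathbf P(B\in A)^{1-\varepsilon}.$$
The same holds with the two probabilities exchanged.

Call $Y$ *possibly good* if some pair at $C^1$ distance less than $R^{-11}$ on $[S/R,R^{-\varepsilon}]$ is weakly good there. Call it *safely good* if every pair at $C^1$ distance less than $R^{-11}$ on $[S/R,S]$ is good there. An increment is *close to $B$* if $\|\beta-B^\tau\|\le R^{-14}$.

**Lemma 2.4.** *(a) For all large $R$ and every past with $\|w\|\le2H$, outside an event of probability at most $R^{-\theta+\varepsilon}$ no increment close to $B$ makes $Y$ possibly good.*

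*(b) There are arbitrarily large $R$ with the following property. For every admissible past, on an event of probability at least $R^{-\theta-10\varepsilon}$, every increment close to $B$ makes $Y$ safely good and the next past admissible.*

*Proof.* (a) Put $B^0=B+h$. If $B^0$ is regular, then $B-B^\tau$ is remote. By (A) and Eq. (2.10),
$$Y=\widehat{B^0}+p\chi^d+O(R^{-12})\quad\text{in }C^1[S/R,S].\tag{2.11}$$
If $Y$ is possibly good, (B) and (C) show that $\widehat{B^0}$ is good on $[S/R,R^{-\varepsilon}]$. By Eq. (2.7), the paths that are irregular or have this property have Wiener measure at most $R^{-\theta(1-\varepsilon)+o(1)}$. Now apply (D).

(b) *Ends without zeros.* Let $\ell$ be large and $\lambda=4\varepsilon\ell$. Apply Eq. (2.8) with $|I|=\ell+4\lambda$, taking for $I'$ the two end intervals of length $2\lambda$. On that event $fg$ has no upcrossing in $I'$. It therefore has at most one zero in each end interval, and one half of each is free of zeros.

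Choose the most likely of the four pairs of halves, and write their distance as $(1-4\varepsilon)\log R_0$. This distance lies in $[\ell,\ell+2\lambda]$, so $\log R_0\ge\ell$ and $3\varepsilon\log R_0\le\lambda$. Use stationarity in $u$. With probability at least $\frac14R_0^{-\theta-8\varepsilon}$, the pair $\hat B$ is good on $[R_0^{-1-\varepsilon},R_0^\varepsilon]$ and $F$ has no zero in
$$[R_0^{-1-\varepsilon},R_0^{-1+2\varepsilon}]\cup[R_0^{-2\varepsilon},R_0^{\varepsilon}].\tag{2.12}$$

*Choice of $R$.* Put $\Lambda=(\log R_0)^{1/3}$ and $L=\lceil\log R_0\rceil^4$. For integers $0\le i\le\sqrt{\log R_0}$ let
$$\tau_i=\lceil R_0\rceil L^i,\qquad U_i=\sup_x\frac{\sqrt{\tau_i}\,|B(x)|}{\tau_i+x}.$$
Split $B$ into its increments before, inside and after $[\tau_iL^{-1/2},\tau_iL^{1/2}]$. The suprema for the middle parts are independent over $i$ and have uniformly Gaussian tails. By Brownian scaling, each of the other two is bounded by $L^{-1/4}$ times a variable with a fixed Gaussian tail. Consequently
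$$\mathbf P(\min_iU_i>\Lambda)\le\exp\big(-c(\log R_0)^{7/6}\big).$$
This is negligible against $R_0^{-\theta-8\varepsilon}$. For some deterministic $i$ we can therefore add the condition $U_i\le\Lambda$ at the cost of a factor $R_0^{-o(1)}$. Take $R=\tau_i+1=R_0^{1+o(1)}$.

Discard irregular paths and fix the most likely signs of $F$ on the two intervals (2.12). We obtain a set $A$ of regular paths, of Wiener measure at least $R^{-\theta-9\varepsilon}$, on which:

- $|B(x)|\le\Lambda(\tau+x)/\sqrt\tau$, and $\hat B$ is good on $[1/R,S]$;
- $F$ has a fixed sign $\omega$ on $[1/R,S/R]$ and a fixed sign on $[R^{-\varepsilon},S]$.

Replacing $A$ by $-A$ if necessary, we make the latter sign that of $p_1$.

*The shift.* Let $r$ have second component zero. Let its first component vanish up to $\tau/2$, pass linearly to $20\omega\Lambda\sqrt\tau$ at $\tau$, and stay constant afterwards. Then $r$ is remote, $\|r'\|_2^2=O(\Lambda^2)=o(\log R)$, and
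$$\omega\hat r_1(s)\ge20\Lambda\sqrt\tau\,e^{-s\tau}\qquad(s\ge0).$$
By (D), the event $B^0:=B+h-r\in A$ has probability at least $R^{-\theta-10\varepsilon}$.

On this event Eq. (2.11) holds again. On $[S/R,R^{-\varepsilon}]$ we apply (B) and (C). On $[R^{-\varepsilon},S]$ the first components of $\widehat{B^0}$ and $p\chi^d$ have the same sign, and the former exceeds $\eta$ in modulus. Thus $Y$ is safely good.

It remains to check the next past. Its norm is $O(\Lambda)\le H$. Let $V=(B^0-h)_1$, so that $|V(x)|\le2\Lambda(\tau+x)/\sqrt\tau$ and
$$Y_1=p_1+\widehat{V^\tau}+\hat r_1+O(R^{-12}).$$
For $0\le s\le1/R$ we have $|p_1+\widehat{V^\tau}|\le5\Lambda\sqrt\tau$, so $\hat r_1$ dominates. For $1/R\le s\le S/R$ we have $\omega(p_1+\hat V)\ge\eta/2$ by (B) and (C), while
$$|\hat V-\widehat{V^\tau}|\le12\Lambda\sqrt\tau\,e^{-s\tau}\le\omega\hat r_1 .$$
So $Y_1$ has no zero on $[0,S/R]$, as required. ∎

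### Proof of Proposition 2.2(ii)

Let $m_j=R^j$, and choose $J$ with $5\le n/m_J<5R$. At scale $m_j$, the coefficients with $k<m_j$ form a past, and those with $m_j\le k<m_{j+1}$ form an increment. Call the resulting pair $Y_j^\sigma$.

By Donsker's theorem, applied to consecutive pairs of coefficients, the increments for $\sigma=\pm1$ converge to two independent planar Brownian motions as $j\to\infty$. They can therefore be coupled to be close to such motions with probability tending to one, independently of the past. In what follows $j\ge j_0$, where $j_0=j_0(R)$ is large.

Roots with $|t|>1$ are treated through the reversed pair
$$\big(t^{n-1}f_n(1/t),\ -t^{n-1}g_n(1/t)\big).$$
It satisfies the same hypotheses, and corresponding roots have the same direction. Its first $m_J$ coefficients are independent of those of the original pair.

**Upper bound.** Let $E_j$ be the event that, for both $\sigma$, the past at scale $m_j$ has norm at most $2H$ and $Y_j^\sigma$ is possibly good. By Lemma 2.4(a), its conditional probability given the past is at most $q=2R^{-2\theta+2\varepsilon}$.

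Let $X_i$ be $m_{i+1}^{-1/2}$ times the largest modulus of a partial sum of the $a_k^\sigma$ in the block $[m_i,m_{i+1})$, maximised over $\sigma$. For $i=j_0-1$ use the block $[0,m_{j_0})$. Doob's inequality gives $\mathbf EX_i^2\le16$. Put
$$D_i=\#\{l\ge0:X_i>HR^{l/4}\}.$$
Since $q^{-2}\le R^{7/18}$,
$$\mathbf E[q^{-2D_i};D_i>0]\le\sum_{l\ge0}R^{7(l+1)/18}\,\mathbf P(X_i>HR^{l/4}).\tag{2.13}$$
By Chebyshev's inequality this series converges uniformly in $i$, because $7/18<1/2$. By Donsker's theorem the upper limit of the $l$th probability as $i\to\infty$ is at most $Ce^{-cH^2R^{l/2}}$. So for large $R$ and $j_0$, the sum is at most $q$ for all $i\ge j_0$.

It follows that $q^{-2D_j}(1+q^{-1}1_{E_j})$ has conditional mean at most $4$. Hence
$$M=q^{-2D_{j_0-1}}\prod_{j=j_0}^{J-1}q^{-2D_j}(1+q^{-1}1_{E_j})\qquad\text{satisfies}\qquad\mathbf EM=O_R(4^J).$$

Call $j$ *clean* if $X_i\le HR^{(|i-j|-1)/4}$ for all $i\ne j$ with $j_0-1\le i<J$. At most $2\sum D_i$ indices are not clean. For a clean $j$, summing geometric series shows that the past has norm at most $2H$, and that the coefficients in $[m_{j+1},m_J)$ give a remote path.

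Outside an event of probability $O(n^{-2})$ we have $\sum_{k<n}(|c_k|+|b_k|)\le n^3$. For $j\le J-\sqrt J$, the coefficients with $k\ge m_J$ then give a path that is bounded by $n^3$ and vanishes up to $R^{\sqrt J}$. Its transform tends to zero in $C^1[S/R,S]$ as $n\to\infty$.

Suppose in addition that no root moves left. By (A), $E_j$ occurs for every clean $j\in[j_0,J-\sqrt J]$, so
$$M\ge q^{-(J-\sqrt J-j_0)}.$$
The same inequality holds for the independent variable built from the reversed pair. Markov's inequality now gives
$$\limsup_{n\to\infty}\frac{\log\mathbf P(\text{no root moves left})}{\log n}\le\frac{2\log(4q)}{\log R}=-4\theta+4\varepsilon+\frac{2\log8}{\log R}.\tag{2.14}$$

**Lower bound.** Take $R$ from Lemma 2.4(b). We impose conditions on three groups of coefficients.

*The first coefficients.* Let $m=m_{j_0}$. Choose $\alpha,\alpha'$ in the support of $c_0$ with $-1\le\alpha'/\alpha<0$. Define a sequence as follows, all sums being divided by $\alpha$.

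- Take $c_{2l}=\alpha$ if the sum of the preceding even coefficients is less than $3+\sqrt l$, and $\alpha'$ otherwise.
- Take $c_{2l+1}=\alpha$ if the sum of the preceding odd coefficients is negative, and $\alpha'$ otherwise.

By induction the even sums lie in $[1+\sqrt l,4+\sqrt l]$ and the odd sums in $[-1,1]$. Thus $T_k=\alpha^{-1}\sum_{i\le k}\sigma^ic_i$ satisfies $T_0=1$ and $\sqrt{\lfloor k/2\rfloor}\le T_k\le5+\sqrt k$. Summation by parts gives
$$\alpha^{-1}f_m(\sigma t)=(1-t)\sum_{k\ge0}T_{k\wedge(m-1)}t^k\ge c\min\{m,(1-t)^{-1}\}^{1/2},\qquad0\le t<1.$$
This bound survives, with a smaller $c$, on a neighbourhood of the chosen coefficients. Doob's inequality controls the $b_k$. So with positive probability, independent of $n$, we have $c_0\ne0$ and both pasts at scale $m$ are admissible, with
$$|\hat w_1(s)|\ge c(1+s)^{-1/2}\qquad(s\ge0).\tag{2.15}$$

*The blocks.* For $j_0\le j<J$ require that both $Y_j^\sigma$ be safely good and both next pasts admissible. By Lemma 2.4(b), each step has conditional probability at least $\frac12R^{-2\theta-20\varepsilon}$. Impose all the conditions so far on the reversed pair as well.

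*The middle coefficients.* Now let $m=m_J$ and $\nu=n/m$, and consider the pair (2.9) for $|s|\le S$. This is the local scaling window of [10].

The contribution of the first $m$ coefficients to the first component has a constant sign $\omega_1$ for $s\ge0$. It is at most $2He^{-s}$ in modulus for $s\le0$. The contribution of the last $m$ has a constant sign $\omega_2$ for $s\le0$, and is at most $2He^{-(\nu-1)s}$ in modulus for $s\ge0$. For $|s|\le1/\nu$, both components of these contributions, and their derivatives, are $O(HR)$. All this follows from admissibility and summation by parts.

Consider the path with slope $R^2(\omega_1,\omega_1)$ on $[2,3]$, slope $R^2(\omega_2,0)$ on $[3,4]$, and slope zero elsewhere. Its transform is
$$R^2\,\frac{1-e^{-s}}s\,\big(\omega_1e^{-2s}+\omega_2e^{-3s},\ \omega_1e^{-2s}\big).$$
For each $\sigma$, require the middle coefficients to follow this path so closely that the transforms differ by at most $e^{-3S}$ in $C^1[-S,S]$. By Donsker's theorem and the full support of Wiener measure, the probability of this is bounded below for large $n$, uniformly in $\nu<5R$ and in the signs.

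The whole pair $(F,G)$ then satisfies
$$|F(s)|\ge e^{-3s}\big[R^2(1+\omega_1\omega_2e^{-|s|})-CH\big],\qquad|s|\le S.$$
If $\omega_1=\omega_2$ there is no zero. Otherwise any zero has $|s|\le CH/R^2$. There $F'$ and $G$ both equal $\omega_1R^2+O(HR)$, so the root moves right.

*Conclusion.* Under these conditions $|\sum_{k<l}a_k^\sigma|\le CR^2\sqrt l$ for all $l\ge m_{j_0}$. At every scale $m_j$ with $j_0\le j<J$, the coefficients with $k\ge m_{j+1}$ therefore give a remote path. Safe goodness and (A) show that all roots with
$$S/m_J\le-\log|t|\le S/m_{j_0}$$
move right. At scale $m_{j_0}$ and for $s\ge S$, the coefficients with $k\ge m_{j_0}$ contribute at most $2R^3e^{-s}$. By Eq. (2.15) there are no roots closer to the origin.

The same holds for the reversed pair, so every real root moves right. Hence
$$\liminf_{n\to\infty}\frac{\log\mathbf P(\text{all real roots move right})}{\log n}\ge-4\theta-40\varepsilon-\frac{2\log2}{\log R}.\tag{2.16}$$
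Let $R\to\infty$ and then $\varepsilon\to0$ in Eqs. (2.14) and (2.16). Since $4\theta=7/18$, the proof is complete. ∎

Proposition 2.1 has a well-known relative in random matrix theory. Alternate eigenvalues in the superposition of two suitable orthogonal ensembles form a unitary ensemble; see Gunson [12] and Forrester and Rains [13]. Our set $\mathcal R_0\cup\mathcal L_\infty$ likewise consists of alternate zeros of $fg$. Combining two Pfaffian systems into a determinantal one is also a familiar device for the Ising model. What leads to Eq. (2.1) is the further fact that Eq. (2.6) does not depend on which function owns each zero.

Determinants of the sech kernel already occur in the study of persistence [7, 8]. We have not found the law of the roots with a given direction, or the exponent $7/18$, in the literature.

## 3 Examples, Discussion and Perspectives

Consider first two roots of the Gaussian series at distance $u>0$. Divided by the squared density $(4\pi)^{-2}$, Eq. (2.2) gives
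$$\tanh^2\frac u2$$
for equal directions, and
$$\tanh^2\frac u2+2\tanh\frac u2\,\operatorname{sech}\frac u2\,\arcsin\Big(\operatorname{sech}\frac u2\Big)$$
for opposite directions. Roots moving the same way thus repel quadratically, like eigenvalues in the unitary class. The linear repulsion of real roots comes entirely from pairs moving in opposite directions.

By Eq. (2.1), the number of right-moving roots in an interval $I$ is a sum of independent Bernoulli variables, whose parameters are the eigenvalues of $K_I/2$. Its mean is $|I|/4\pi$, and its variance is $(1-1/\pi)|I|/4\pi+O(1)$.

There is also a check against known results. Let $P_j$ be the probability that $f$ has exactly $j$ zeros in $I$. The product $fg$ has no downcrossing exactly when it has no zero, or a single zero which is an upcrossing. So Proposition 2.1 gives
$$\det(1-K_I)=P_0^2+P_0P_1 .$$
Correspondingly, the constant $3/8$ in Lemma 2.3 is twice the known decay rate $3/16$ of $P_0$.

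Several questions remain open. We do not know whether Eq. (2.3) can be sharpened to a constant multiple of $n^{-7/18}$, with the constant depending on the coefficient laws and the parity of $n$. Our exact formulae cover the scales $1/n\ll1-|t|\ll1$ and the Gaussian power series. They do not cover the window $|1-|t||\sim1/n$, which we have only shown to have no effect on the exponent. Finally, Proposition 2.1(i) gives parametric correlations of every order between right-moving roots at $v$ and left-moving roots at $-1/v$. It would be interesting to know what structure survives for other pairs of parameters.
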